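\documentclass[final,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}_0}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bd}{\boldsymbol{\delta}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Preconditioned geometric iterative methods with knot-independent convergence rates for odd-degree B-spline interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Qiu and Zhang showed that the progressive iterative approximation (PIA) for cubic B-spline curves and four of its variants converge under a bidiagonal preconditioner. We show that these iterations can be arbitrarily slow, and that a preconditioner with one more diagonal, the matrix of a classical quasi-interpolant, makes their rates independent of the number and position of the knots. For cubic interpolation at the knots with fixed end control points, the new preconditioned PIA has spectral radius less than $2\sqrt3-3\approx0.464$ on every knot vector, and this constant is sharp. With the bidiagonal preconditioner the radius is never less than $1/2$. The weighted, Jacobi and Gauss--Seidel variants have radii at most $0.303$, $0.354$ and $0.18$, and no eigenvalue has to be computed. For every odd degree $2m-1\ge3$, we give an explicit preconditioner with the bandwidth of the collocation matrix, for which each step of the PIA multiplies the energy norm of the error by at most $1-m^{-2}4^{-m}$, whatever the knots.
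\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
Passing a smooth curve through a sequence of points is a basic task in geometric design and data analysis. A geometric iterative method (GIM) performs it by repeatedly moving each control point according to the gaps between the curve and the nearby data. Such steps are cheap and easy to interpret; the survey \cite{LMD} describes their many uses.

The idea goes back to the work of Qi et al.\ on uniform cubic B-splines \cite{Qi}. Lin et al.\ proved convergence for non-uniform cubic B-splines \cite{LWD} and then for normalized totally positive bases \cite{LBW}, under the name progressive iterative approximation (PIA). Since the PIA is often slow, a weighted version (WPIA) was introduced in \cite{Lu}. Jacobi, Gauss--Seidel (GS) and successive over-relaxation (SOR) versions followed; see \cite[Section 2.2]{LQZ} for references.

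Preconditioners for the PIA were studied in \cite{LL,LLH}. The work closest to ours is that of Liu, Qiu and Zhang \cite{LQZ}. They multiply the cubic collocation system by an explicit bidiagonal matrix and show that the five resulting GIMs converge, with relaxation factors obtained from eigenvalue computations. Their theorems give no bound on the rate, and the spectral radius of their preconditioned PIA exceeds $0.95$ in one of their examples.

In this paper we obtain rates that hold for all knot vectors at once. As in \cite{LQZ}, the data are interpolated at the knots and the end control points are fixed. Our results are the following.
\begin{itemize}
\item For every odd degree, an explicit preconditioner with the bandwidth of the collocation matrix makes the PIA and the WPIA contractions in the energy norm, with factors depending on the degree only (Theorem \ref{thm:odd}).
\item For cubic curves, the worst-case factor of the preconditioned PIA is exactly $2\sqrt3-3$, and that of the preconditioned WPIA with the best fixed weight is exactly $(4\sqrt3-3)/13$ (Theorems \ref{thm:pia} and \ref{thm:wpia}). The other three variants have spectral radii bounded away from $1$, in the case of SOR for each fixed relaxation factor in $(0,1.47]$ (Theorems \ref{thm:jac}--\ref{thm:sor}).
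\item None of the ten cubic iterations compared in \cite{LQZ} has a spectral radius bounded away from $1$. Moreover, on every knot vector the new preconditioned PIA has a smaller spectral radius than that of \cite{LQZ} (Theorem \ref{thm:cmp}).
\end{itemize}

Two ingredients come from earlier work. First, our preconditioner is the matrix of a quasi-interpolant of the classical type built on local polynomial interpolation \cite{LS}. Its cubic case is well known, and its maximum norm is not bounded independently of the knots \cite[Section 11]{BISS}. Second, the polynomials $F_\nu$, the sum of squares in Lemma \ref{lem:energy}, and the idea of following this sum under knot insertion come from the approximate duals of Chui, He and St\"ockler \cite{CHS}, which have also been used for mass lumping \cite{HNEDS}. We identify that sum with the energy form of the quasi-interpolant and give a full proof. The sharp cubic constant needs a separate argument, based on cross-ratios of the knots.

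Knot-independent rates are classical for a different formulation, the diagonally dominant system for the second derivatives of a cubic spline \cite{ANW}, and banded systems can also be solved directly. Our concern is with iterations that correct the control points locally from the difference vectors. For these we know of no earlier knot-independent rate.

Section \ref{sec2} recalls the iterations. Section \ref{sec3} constructs the preconditioner and contains the convergence analysis. Section \ref{sec4} illustrates the bounds, and Section \ref{sec5} concludes.

\section{Related work}\label{sec2}
\subsection{PIA for curves of odd degree}
Let $n\ge3$ and $m\ge2$. Let the points $\bp_1,\dots,\bp_n$ have parameters $a=t_1<\dots<t_n=b$. Put $t_j=a$ for $j<1$, $t_j=b$ for $j>n$, and $h_j=t_{j+1}-t_j$. For $2-m\le i\le n+m-1$, let $N_i$ be the normalized B-spline of degree $2m-1$ with knots $t_{i-m},\dots,t_{i+m}$. We call
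\[
Z_i=(t_{i-m+1},\dots,t_{i+m-1})
\]
its inner knots. A GIM generates curves $\bC^{(k)}=\sum_i\bp_i^{(k)}N_i$ with fixed end control points: $\bp_i^{(k)}=\bp_1$ for $i\le1$ and $\bp_i^{(k)}=\bp_n$ for $i\ge n$. The other initial control points are arbitrary; usually $\bp_i^{(0)}=\bp_i$. The PIA is
\[
\bp_i^{(k+1)}=\bp_i^{(k)}+\bd_i^{(k)},\qquad \bd_i^{(k)}=\bp_i-\bC^{(k)}(t_i),\qquad 2\le i\le n-1 .
\]

All vectors and matrices below are indexed by $2,\dots,n-1$. The collocation matrix $B=(N_j(t_i))_{i,j}$ has $2m-1$ diagonals and is nonsingular by the Schoenberg--Whitney theorem. So exactly one curve $\bC^*$ with the given end control points interpolates the data. The coordinates do not interact, and we consider one of them. The error $s_k=\bC^*-\bC^{(k)}$ then lies in
\[
\cS=\operatorname{span}\{N_2,\dots,N_{n-1}\},
\]
and $\bd_i^{(k)}=s_k(t_i)$. For $m=2$ this is the setting of \cite{LQZ}. The matrices there have two further rows and columns, which belong to control points that never move.

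\subsection{Variants of PIA and the bidiagonal preconditioner}
For a square matrix $A$, write $A=D_A-L_A-U_A$ with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular. A preconditioner $R$ gives the iterations
\begin{equation}\label{eq:iter}
\bp^{(k+1)}=\bp^{(k)}+M^{-1}R\,\bd^{(k)},
\end{equation}
with iteration matrix $I-M^{-1}RB$, where $M$ is chosen as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & PIA & WPIA & Jacobi--PIA & GS--PIA & SOR--PIA\\
\midrule
$M$ & $I$ & $\omega^{-1}I$ & $D_{RB}$ & $D_{RB}-L_{RB}$ & $\omega^{-1}D_{RB}-L_{RB}$\\
\bottomrule
\end{tabular}
\end{center}
The unpreconditioned methods have $R=I$. The methods of \cite{LQZ} have $R=Q_0:=I+U_B$, whose superdiagonal is the negative of that of $B$.

\section{Preconditioned geometric iterative methods}\label{sec3}
\subsection{Construction of the preconditioner}
\begin{definition}[cf.\ \cite{CHS}]
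For a list $Y=(x_1,\dots,x_N)$ of real numbers, put $\pi_Y(t)=\prod_j(t-x_j)$ and
\[
F_\nu(Y)=\sum\ \prod_{l=1}^{\nu}(x_{i_l}-x_{j_l})^2 .
\]
The sum runs over all sets of $\nu$ disjoint pairs $\{i_1,j_1\},\dots,\{i_\nu,j_\nu\}$ in $\{1,\dots,N\}$. We set $F_0=1$ and $F_{-1}=0$.
\end{definition}

For $2\le i,j\le n-1$ with $|i-j|<m$, let $Y_{ij}$ be the list $Z_i$ with $t_j$ removed. Our preconditioner is $Q=(q_{ij})$, where
\begin{equation}\label{eq:Q}
q_{ij}=(-1)^{m-1}\frac{m!}{(2m-1)!}\,\frac{F_{m-1}(Y_{ij})}{\pi_{Y_{ij}}(t_j)}\quad\text{if }|i-j|<m,
\qquad q_{ij}=0\quad\text{otherwise}.
\end{equation}
For cubic curves, $Q$ is tridiagonal. With $u_i=h_{i-1}/(h_{i-1}+h_i)$ and $v_i=1-u_i$ for $1\le i\le n$, its entries are
\begin{equation}\label{eq:Q3}
q_{i,i-1}=-\frac{v_i^2}{3u_i},\qquad q_{ii}=\frac1{3u_iv_i},\qquad q_{i,i+1}=-\frac{u_i^2}{3v_i}.
\end{equation}

\subsection{Preconditioning techniques}
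From now on, ``preconditioned'' refers to \eqref{eq:iter} with $R=Q$. For example, the cubic preconditioned WPIA is
\[
\bp_i^{(k+1)}=\bp_i^{(k)}+\boxed{\omega\,\frac{\bd_i^{(k)}-v_i^3\,\bd_{i-1}^{(k)}-u_i^3\,\bd_{i+1}^{(k)}}{3u_iv_i}}\,,\qquad 2\le i\le n-1,
\]
where $\bd_1^{(k)}=\bd_n^{(k)}=0$. The weight $\omega=1$ gives the preconditioned PIA.

\begin{remark}
For a fixed degree, forming $Q$ and performing one step take $O(n)$ operations, and $Q$ is never inverted. In the cubic case $QB$ has five diagonals, while $Q_0B$ has four.
\end{remark}

For a continuous function $f$, define
\[
\cQ f=\sum_{i=2}^{n-1}\Big(\sum_{j=2}^{n-1}q_{ij}f(t_j)\Big)N_i\in\cS .
\]
The matrix of $\cQ:\cS\to\cS$ in the B-spline basis is $QB$. The errors of the preconditioned WPIA satisfy
\begin{equation}\label{eq:err}
s_{k+1}=s_k-\omega\,\cQ s_k .
\end{equation}

\subsection{Convergence analysis for every odd degree}
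We begin with notation and known results. Let $\cF$ be the space of $f\in C^m[a,b]$ whose derivatives of orders $0,\dots,m-1$ vanish at $a$ and $b$. It contains $\cS$. The energy inner product and norm on $\cF$ are
\[
\langle f,g\rangle=\int_a^bf^{(m)}g^{(m)}\,dt,\qquad \|f\|_E=\langle f,f\rangle^{1/2}.
\]
We write $f[X]$ for the divided difference of $f$ at a list $X$. Interpolation at repeated nodes is meant in the Hermite sense. The blossom $\cB[P]$ of a polynomial $P$ of degree at most $2m-1$ is the symmetric multiaffine function of $2m-1$ variables whose diagonal is $P$. Thus $\cB[t^l]=e_l/\binom{2m-1}{l}$, where $e_l$ is the $l$-th elementary symmetric polynomial.

\begin{lem}[\cite{dB,Ram}]\label{lem:std}
Let $s=\sum_ic_iN_i$.
\begin{enumerate}
\item[\emph{(i)}] If $s$ equals the polynomial $P$ on a nondegenerate knot interval in the support of $N_i$, then $c_i=\cB[P](Z_i)$.
\item[\emph{(ii)}] Insert a new knot $\tau$, and write $s=\sum_ic_i'\tilde N_i$ in the new basis. If $\tau$ is not an inner knot of $\tilde N_i$, then $c_i'$ is the coefficient of the old B-spline with the same inner knots. Otherwise, let $\alpha,\beta$ be the first and last knots of $\tilde N_i$, and let $Y$ list its inner knots other than $\tau$. Then $Z_{i-1}=(\alpha,Y)$, $Z_i=(Y,\beta)$ and $c_i'=\big((\beta-\tau)c_{i-1}+(\tau-\alpha)c_i\big)/(\beta-\alpha)$.
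\item[\emph{(iii)}] Let $t_k<t_{k+r}$, and let $N_{k,r}$ be the normalized B-spline with knots $t_k,\dots,t_{k+r}$. For $g\in C^r[a,b]$,
\[
\int_a^bN_{k,r}\,g^{(r)}\,dt=(r-1)!\,(t_{k+r}-t_k)\,g[t_k,\dots,t_{k+r}].
\]
\end{enumerate}
\end{lem}

\begin{lem}[Scherer and Shadrin \cite{SS}]\label{lem:SS}
Let $\hat N_k=\big(m/(t_{k+m}-t_k)\big)^{1/2}N_{k,m}$. For all knots and all coefficients $c_k$, we have $\big(\sum_kc_k^2\big)^{1/2}\le m2^m\,\big\|\sum_kc_k\hat N_k\big\|_{L^2}$.
\end{lem}

Integration by parts and Lemma \ref{lem:std}(iii) give
\begin{equation}\label{eq:dual}
\int_a^bN_i^{(m)}g^{(m)}\,dt=(-1)^m(2m-1)!\,(t_{i+m}-t_{i-m})\,g[t_{i-m},\dots,t_{i+m}],\qquad 2\le i\le n-1,
\end{equation}
for smooth $g$. No node occurs here more than $m$ times, so \eqref{eq:dual} extends by density to $g\in C^m[a,b]$. In particular, for fixed $s\in\cS$, the functional $g\mapsto\langle s,g\rangle$ on $\cF$ is a linear combination of $g(t_2),\dots,g(t_{n-1})$.

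The next lemma explains formula \eqref{eq:Q}.

\begin{lem}\label{lem:blossom}
Let $Z$ be a list of $2m-1$ numbers and $Y$ a list of $2m-2$ numbers. Then, for every $\tau$,
\[
\cB[\pi_Z](Z)=0,\qquad \cB[\pi_Y](Y,\tau)=(-1)^{m-1}\frac{m!}{(2m-1)!}F_{m-1}(Y).
\]
\end{lem}
\begin{proof}
Put $r=m-1$. Expanding $\pi_Z$ and $\pi_Y$ in powers of $t$, and setting $e_{-1}=0$, we get
\[
\cB[\pi_Z](Z)=-\sum_{l=0}^{2r+1}\frac{(-1)^le_{2r+1-l}(Z)e_l(Z)}{\binom{2r+1}{l}},\qquad
\cB[\pi_Y](Y,\tau)=\sum_{l=0}^{2r}\frac{(-1)^le_{2r-l}(Y)\big(e_l(Y)+\tau e_{l-1}(Y)\big)}{\binom{2r+1}{l}}.
\]
The terms $l$ and $2r+1-l$ cancel in the first sum, and also in the coefficient of $\tau$ in the second. So the first sum is $0$, and the second is a polynomial $G(Y)$.

Both $G$ and $F_r$ are symmetric, homogeneous of degree $2r$, of degree at most $2$ in each variable, and translation invariant. The first three properties force a polynomial to have the form $\sum_{l=0}^{2r}a_le_le_{2r-l}$ with $a_l=a_{2r-l}$. The operator $\sum_j\partial/\partial x_j$ maps $e_l$ to $(2r+1-l)e_{l-1}$. Hence translation invariance gives $(2r+1-l)a_l+l\,a_{l-1}=0$ for $1\le l\le r$, and $a_0$ determines the polynomial. Thus $G$ is a multiple of $F_r$. If $Y$ consists of $r$ zeros and $r$ ones, then $G(Y)=(-1)^r/\binom{2r+1}{r}$ and $F_r(Y)=r!$. This gives the stated constant.
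\end{proof}

By Lemma \ref{lem:blossom}, $q_{ij}$ is the blossom at $Z_i$ of the Lagrange polynomial $\pi_{Y_{ij}}/\pi_{Y_{ij}}(t_j)$. Two polynomials of degree at most $2m-1$ that agree at $Z_i$ differ by a multiple of $\pi_{Z_i}$, so they have the same blossom there. Therefore, for $f\in\cF$ and $2\le i\le n-1$,
\begin{equation}\label{eq:local}
\text{the coefficient of $N_i$ in $\cQ f$ is $\cB[P](Z_i)$, whenever $\deg P\le2m-1$ and $P$ interpolates $f$ at $Z_i$.}
\end{equation}
If $f\in C_c^\infty(a,b)$, then \eqref{eq:local} also holds for the remaining $i$, for which the coefficient is $0$. Indeed, for $i\le1$ the list $Z_i$ contains $a$ at least $m$ times. Then $P$ is a combination of the powers $(t-a)^l$ with $l\ge m$. Their blossoms vanish at $Z_i$, since fewer than $m$ arguments differ from $a$. The case $i\ge n$ is symmetric.

\begin{lem}\label{lem:energy}
Let $f,g\in\cF$. Then
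\begin{enumerate}
\item[\emph{(i)}] $\langle\cQ f,g\rangle=\langle f,\cQ g\rangle$;
\item[\emph{(ii)}] $\langle\cQ f,f\rangle\ge m!\,(m-1)!\sum_{k=2-m}^{n-1}(t_{k+m}-t_k)\,f[t_k,\dots,t_{k+m}]^2$;
\item[\emph{(iii)}] $\langle\cQ f,f\rangle$ does not decrease when a new simple knot is inserted.
\end{enumerate}
\end{lem}
\begin{proof}
All these quantities depend only on the values of $f$ and $g$ at finitely many interior points, so we may assume $f,g\in C_c^\infty(a,b)$. Call a list $X=(t_k,\dots,t_{k+r})$, $k\in\mathbb Z$, a window of order $r$. Put $|X|=t_{k+r}-t_k$ and $X^\circ=(t_{k+1},\dots,t_{k+r-1})$, and abbreviate $J(X)=f[X]\,g[X]$. We prove that
\begin{equation}\label{eq:sos}
\langle\cQ f,g\rangle=m!\sum_{\nu=0}^{m-1}(m-1-\nu)!\,\Phi_\nu,\qquad
\Phi_\nu=\sum_{X\text{ of order }m+\nu}|X|\,F_\nu(X^\circ)\,J(X).
\end{equation}
This implies (i). Since $F_\nu\ge0$, it also implies (ii), by keeping only the term $\nu=0$.

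If there is no interior knot, both sides of \eqref{eq:sos} vanish. Now insert a knot $\tau\in(t_l,t_{l+1})$, and mark the new objects by a tilde. For a new window $X$ with $\tau\in X^\circ$, let $\alpha$ and $\beta$ be its first and last entries, and let $Y$ be $X^\circ$ with $\tau$ removed. Set $\Psi_{-1}=0$ and, for $0\le\nu\le m-1$,
\[
\Psi_\nu=\sum_{\substack{X\text{ new, of order }m+\nu+1\\ \tau\in X^\circ}}(\tau-\alpha)(\beta-\tau)(\beta-\alpha)\,F_\nu(Y)\,J(X).
\]
We show that both sides of \eqref{eq:sos} increase by $m!\,\Psi_{m-1}$. This proves \eqref{eq:sos} by induction. It also proves (iii), because $\Psi_{m-1}\ge0$ when $f=g$.

\emph{The left side.} Expand $\tilde\cQ f-\cQ f$ in the new basis. By \eqref{eq:local} and Lemma \ref{lem:std}(ii), the coefficient of $\tilde N_i$ vanishes unless $\tau$ is an inner knot of $\tilde N_i$. In that case let $X$ be the window of order $2m$ formed by the knots of $\tilde N_i$. Let $P$, of degree at most $2m-1$, interpolate $f$ at $(\alpha,Y,\beta)$. The same two facts, and the affinity of the blossom in its last argument, show that the coefficient of $\tilde N_i$ in $\cQ f$ is $\cB[P](Y,\tau)$. By Newton's formula,
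\[
P+(\tau-\alpha)(\tau-\beta)f[X]\,\pi_Y
\]
interpolates $f$ at $(Y,\tau)$. By \eqref{eq:local} and Lemma \ref{lem:blossom}, the coefficient of $\tilde N_i$ in $\tilde\cQ f-\cQ f$ is therefore
\[
(-1)^m\frac{m!}{(2m-1)!}(\tau-\alpha)(\beta-\tau)F_{m-1}(Y)\,f[X].
\]
If $i\le1$ or $i\ge n+1$, at least $m$ of the $2m-2$ entries of $Y$ coincide, and so $F_{m-1}(Y)=0$. For the other $i$ we apply \eqref{eq:dual} to the new knots. This gives $\langle\tilde\cQ f-\cQ f,g\rangle=m!\,\Psi_{m-1}$.

\emph{The right side.} Fix $\nu$ and put $r=m+\nu$. The old windows of order $r$ that are not new windows are $W_k=(t_k,\dots,t_{k+r})$ for $l+1-r\le k\le l$. They are replaced by $X_k=(\tilde t_k,\dots,\tilde t_{k+r})$ for $l+1-r\le k\le l+1$. We have
\[
f[X_k]=f[W_k]-(t_{k+r}-\tau)f[W_k,\tau],\qquad f[X_{k+1}]=f[W_k]+(\tau-t_k)f[W_k,\tau],
\]
and the same for $g$. Hence
\[
|W_k|\,J(W_k)+(\tau-t_k)(t_{k+r}-\tau)\,|W_k|\,J(W_k,\tau)=(\tau-t_k)J(X_k)+(t_{k+r}-\tau)J(X_{k+1}).
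\]
Multiply by $F_\nu(W_k^\circ)$ and sum over $k$. On the left we obtain the contribution of the $W_k$ to $\Phi_\nu$, plus $\Psi_\nu$. On the right, the two windows $X_k$ that begin or end with $\tau$ receive the weight $|X_k|F_\nu(X_k^\circ)$. Every other $X_k$ has $\tau\in X_k^\circ$ and receives the weight
\[
(\tau-\alpha)F_\nu(Y,\beta)+(\beta-\tau)F_\nu(Y,\alpha).
\]
Here $Y$ has $m+\nu-2$ entries, and $\nu-1$ disjoint pairs leave $m-\nu$ of them free. So $F_\nu(Y,t)$ has degree at most $2$ in $t$, and the coefficient of $t^2$ is $(m-\nu)F_{\nu-1}(Y)$. The last weight therefore equals
\[
(\beta-\alpha)\Big(F_\nu(Y,\tau)+(m-\nu)(\tau-\alpha)(\beta-\tau)F_{\nu-1}(Y)\Big).
\]
Altogether, $\tilde\Phi_\nu-\Phi_\nu=\Psi_\nu-(m-\nu)\Psi_{\nu-1}$. After multiplication by $m!\,(m-1-\nu)!$, the sum over $\nu$ telescopes to $m!\,\Psi_{m-1}$.
\end{proof}

\begin{theorem}\label{thm:odd}
Let $m\ge2$ and $\gamma_m=m^{-2}4^{-m}$. For every $n\ge3$ and all $t_1<\dots<t_n$, the operator $\cQ$ is self-adjoint on $\cS$ in the energy inner product, and the eigenvalues of $QB$ lie in $[\gamma_m,1]$. Consequently, the preconditioned PIA of degree $2m-1$ satisfies
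\[
\|s_{k+1}\|_E\le(1-\gamma_m)\,\|s_k\|_E .
\]
The preconditioned WPIA with $\omega=2/(1+\gamma_m)$ satisfies the same inequality with the factor $(1-\gamma_m)/(1+\gamma_m)$.
\end{theorem}
\begin{proof}
Self-adjointness is Lemma \ref{lem:energy}(i). In view of \eqref{eq:err}, it remains to show that $\gamma_m\|s\|_E^2\le\langle\cQ s,s\rangle\le\|s\|_E^2$ for $s\in\cS$.

For the lower bound, write $s^{(m)}=\sum_{k=2-m}^{n-1}c_k\hat N_k$ and put $d_k=\int_a^bs^{(m)}\hat N_k\,dt$. By Lemma \ref{lem:std}(iii), the right side of Lemma \ref{lem:energy}(ii) with $f=s$ is $\sum_kd_k^2$. The Cauchy--Schwarz inequality and Lemma \ref{lem:SS} give
\[
\|s\|_E^2=\sum_kc_kd_k\le m2^m\,\|s\|_E\,\langle\cQ s,s\rangle^{1/2}.
\]

For the upper bound, take a small $\epsilon>0$ and insert the knots $t_j+l\epsilon$ for $2\le j\le n-1$ and $1\le|l|\le2m$. Let $\cQ_\epsilon$ be the operator for the refined knots. These knots are equally spaced near $t_j$. Hence $(\cQ_\epsilon s)(t_j)$ is a combination of the values $s(t_j+l\epsilon)$, $|l|\le2m-2$, with weights independent of $\epsilon$. The weights sum to $1$, because the Lagrange polynomials and the B-splines both sum to $1$. So $(\cQ_\epsilon s)(t_j)\to s(t_j)$ as $\epsilon\to0$. Since $\cQ_\epsilon s\in\cF$, Lemma \ref{lem:energy}(iii) and the observation after \eqref{eq:dual} yield
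\[
\langle\cQ s,s\rangle\le\langle\cQ_\epsilon s,s\rangle\longrightarrow\langle s,s\rangle .\qedhere
\]
\end{proof}

\subsection{Convergence analysis for cubic curves}
Let $m=2$ from now on. Define
\[
y_i=\sqrt{u_iv_{i+1}}=\left(\frac{h_{i-1}h_{i+1}}{(h_{i-1}+h_i)(h_i+h_{i+1})}\right)^{1/2},\qquad 1\le i\le n-1,
\]
and $y_0=y_n=0$. Thus $y_i^2$ is a cross-ratio of $t_{i-1},\dots,t_{i+2}$. We have $y_1=y_{n-1}=0$, and $0<y_i<1$ for $2\le i\le n-2$. Moreover,
\begin{equation}\label{eq:chain}
y_{i-1}^2+y_i^2\le v_i+u_i=1,\qquad 1\le i\le n .
\end{equation}
Let $\sigma_i=u_iv_i$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Let $H$ and $K$ be the symmetric tridiagonal matrices with entries
\[
H_{ii}=1,\qquad H_{i,i+1}=y_i^3,\qquad
K_{ii}=\frac1{1-y_{i-1}^2}+\frac1{1-y_i^2},\qquad K_{i,i+1}=-\frac{y_i}{1-y_i^2}.
\]
Inequalities between matrices or vectors are meant entrywise.

\begin{lem}[\cite{Var}]\label{lem:PF}
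Let $T\ge0$ be a square matrix. Then $\rho(T)$ is an eigenvalue of $T$ with a nonnegative eigenvector. If $T'$ is a principal submatrix of $T$, or if $|T'|\le T$, then $\rho(T')\le\rho(T)$. If $x$ is a positive vector, then $Tx\le\theta x$ implies $\rho(T)\le\theta$, and $Tx\ge\theta x$ implies $\rho(T)\ge\theta$.
\end{lem}

\begin{lem}\label{lem:normal}
There is a nonsingular diagonal matrix $\Lambda$ such that
\[
\Lambda^{-1}B\Lambda=\Sigma K,\qquad \Lambda^{-1}Q\Lambda=\tfrac13H\Sigma^{-1},\qquad \Lambda^{-1}QB\Lambda=\tfrac13A,\quad\text{where }A=HK .
\]
The entries of $A$ are
\begin{equation}\label{eq:A}
A_{ii}=2+y_{i-1}^2+y_i^2,\qquad A_{i,i+1}=-y_i+\frac{y_i^3}{1-y_{i+1}^2},\qquad A_{i,i+2}=-\frac{y_i^3y_{i+1}}{1-y_{i+1}^2},
\end{equation}
and $A_{i,i-1}$, $A_{i,i-2}$ are obtained by replacing $(y_i,y_{i+1})$ with $(y_{i-1},y_{i-2})$. The matrix $T=I-\frac13A$ is nonnegative.
\end{lem}
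\begin{proof}
Put $\ell_i=h_{i-1}+h_i+h_{i+1}$. Then $1-y_i^2=h_i\ell_i/\big((h_{i-1}+h_i)(h_i+h_{i+1})\big)$. The values of the cubic B-splines at $t_i$, $2\le i\le n-1$, are therefore
\[
N_{i+1}(t_i)=\frac{h_{i-1}^2}{(h_{i-1}+h_i)\ell_i}=\frac{u_i^2u_{i+1}}{1-y_i^2},\qquad
N_{i-1}(t_i)=\frac{h_i^2}{(h_{i-1}+h_i)\ell_{i-1}}=\frac{v_i^2v_{i-1}}{1-y_{i-1}^2},
\]
and $N_i(t_i)=\big(u_i-N_{i+1}(t_i)\big)+\big(v_i-N_{i-1}(t_i)\big)=\sigma_iK_{ii}$. Choose $\Lambda=\operatorname{diag}(\lambda_i)$ with
\[
\frac{\lambda_{i+1}}{\lambda_i}=-\frac{v_iy_i}{u_iu_{i+1}},\qquad 2\le i\le n-2 .
\]
Since $y_i^2=u_iv_{i+1}$, the entries $(i,i+1)$ and $(i+1,i)$ of $\Lambda^{-1}B\Lambda$ are $\sigma_iK_{i,i+1}$ and $\sigma_{i+1}K_{i,i+1}$. By \eqref{eq:Q3}, those of $\Lambda^{-1}Q\Lambda$ are $y_i^3/(3\sigma_{i+1})$ and $y_i^3/(3\sigma_i)$. This proves the similarities. Multiplying $H$ by $K$ gives \eqref{eq:A}, and $T\ge0$ follows from \eqref{eq:chain}.
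\end{proof}

Since $y_1=y_{n-1}=0$, the off-diagonal formulas for $A$ give $0$ when the column index is outside $\{2,\dots,n-1\}$. The first and last rows thus need no separate treatment.

\begin{theorem}\label{thm:pia}
For every $n\ge3$ and all $t_1<\dots<t_n$, the cubic preconditioned PIA satisfies
\[
\rho(I-QB)<2\sqrt3-3,\qquad \|s_{k+1}\|_E\le(2\sqrt3-3)\,\|s_k\|_E,\qquad \|s_{k+1}''\|_\infty\le\tfrac23\,\|s_k''\|_\infty .
\]
The supremum of $\rho(I-QB)$ over all $n$ and all knots equals $2\sqrt3-3$.
\end{theorem}
\begin{proof}
Put $y_*=(\sqrt3-1)/2$ and $\mu_*=12y_*^2=12-6\sqrt3$, so that $1-\mu_*/3=2\sqrt3-3$. Since $2y_*^3=\frac12-3y_*^2$, we have
\begin{equation}\label{eq:phi}
\varphi(y):=y^3+\frac12-\frac{\mu_*}4(1+y)=(y-y_*)^2(y+2y_*),\qquad \varphi(y)+\varphi(-y)=4y_*^3 .
\end{equation}

\emph{The spectral bound.} Write $\rho(I-QB)=\rho(T)=1-\mu/3$. Lemma \ref{lem:PF}, applied to $T^\top$, gives a vector $w\ge0$, $w\ne0$, with $KHw=\mu w$. Let $x=Hw$. Then $w^\top x=w^\top Hw>0$ and $x^\top Kx=\mu\,w^\top Hw$. Hence
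\begin{equation}\label{eq:quad}
(\mu-\mu_*)\,w^\top Hw=x^\top Kx-2\mu_*w^\top x+\mu_*w^\top Hw .
\end{equation}
Set $w_1=w_n=x_1=x_n=0$. For a given $i\in\{1,\dots,n-1\}$, write $y=y_i$, $w_\pm=(w_i\pm w_{i+1})/\sqrt2$ and $x_\pm=(x_i\pm x_{i+1})/\sqrt2$. The right side of \eqref{eq:quad} is the sum over $i$ of
\[
\frac{x_+^2}{1+y}+\frac{x_-^2}{1-y}-\mu_*(w_+x_++w_-x_-)+\mu_*\Big(\big(\tfrac12+y^3\big)w_+^2+\big(\tfrac12-y^3\big)w_-^2\Big).
\]
Minimizing over $x_+$ and $x_-$ shows that this term is at least
\[
\mu_*\big(\varphi(y)w_+^2+\varphi(-y)w_-^2\big)=2\mu_*\big(\varphi(y_i)\,w_iw_{i+1}+y_*^3(w_i-w_{i+1})^2\big).
\]
This is nonnegative, by \eqref{eq:phi} and $w\ge0$. It is positive for some $i$, since $w_1=0$ and $w\neq0$. Thus $\mu>\mu_*$, which is the spectral bound. The energy estimate follows because $\cQ$ is self-adjoint.

\emph{Sharpness.} Take $h_i=q^i$ for $1\le i\le n-1$, where $q+1/q=2+2\sqrt3$. Then $y_i=\sqrt q/(1+q)=y_*$ for $2\le i\le n-2$. For $n>10$, the principal submatrix of $T$ with indices $4,\dots,n-3$ is a nonnegative symmetric pentadiagonal Toeplitz matrix. Since $\varphi(y_*)=0$, all but four of its rows have the sum
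\[
1-\frac{2(1+2y_*^3)}{3(1+y_*)}=1-\frac{\mu_*}3 .
\]
Its Rayleigh quotient at the constant vector gives $\rho(T)\ge\frac{n-10}{n-6}(2\sqrt3-3)$. Now let $n\to\infty$.

\emph{The maximum norm.} Let $s\in\cS$ with $\|s''\|_\infty\le1$, and write $s-\cQ s=\sum_ic_iN_i$. Let $2\le i\le n-1$. On $[t_{i-1},t_{i+1}]$ we have $s=P+\frac16\xi_i(t-t_i)_+^3$, where $P$ is a cubic polynomial and $\xi_i$ is the jump of $s'''$ at $t_i$. Since $s''$ is piecewise linear, $|\xi_i|\le2/h_{i-1}+2/h_i$. With $Y=(t_{i-1},t_i)$, the polynomial $P+\frac16\xi_ih_i^3\,\pi_Y/\pi_Y(t_{i+1})$ interpolates $s$ at $Z_i$. Lemma \ref{lem:std}(i), Lemma \ref{lem:blossom} and \eqref{eq:local} now give
\[
c_i=\frac{h_{i-1}^2h_i^2}{18(h_{i-1}+h_i)}\,\xi_i,\qquad\text{so}\qquad |c_i|\le\frac{h_{i-1}h_i}9 .
\]
This bound also holds for $i=0,1,n,n+1$, where $c_i=0$. The B-spline coefficients of $(s-\cQ s)'$ are $d_i=3(c_{i+1}-c_i)/\ell_i$, $0\le i\le n$, so $|d_i|\le h_i/3$. The piecewise linear function $(s-\cQ s)''$ takes the value $2(d_i-d_{i-1})/(h_{i-1}+h_i)$ at $t_i$, $1\le i\le n$. Its modulus is therefore at most $2/3$.
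\end{proof}

\begin{theorem}\label{thm:wpia}
Let $\omega=2/(5-2\sqrt3)\approx1.302$. For all knots, the cubic preconditioned WPIA satisfies
\[
\rho(I-\omega QB)\le\frac{4\sqrt3-3}{13}\approx0.3022,\qquad \|s_{k+1}\|_E\le\frac{4\sqrt3-3}{13}\,\|s_k\|_E .
\]
No fixed real weight gives a smaller bound valid for all $n$ and all knots.
\end{theorem}
\begin{proof}
Put $\gamma=4-2\sqrt3$. By Theorems \ref{thm:odd} and \ref{thm:pia}, the eigenvalues of $QB$ lie in $(\gamma,1]$, and they come arbitrarily close to $\gamma$ for suitable knots.

They also come arbitrarily close to $1$. Take $t_i=i$ and $s=\sum_i\psi(i/n)N_i$, where $0\ne\psi\in C_c^\infty(0,1)$ and $n$ is large. Away from the ends, the rows of $I-QB$ are $\frac1{36}(1,-4,6,-4,1)$, and the second derivatives of a spline at the knots are the second differences of its coefficients. Hence $\|s-\cQ s\|_E/\|s\|_E=O(n^{-4})$, and the claim follows from self-adjointness.

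For any real $\omega$, the supremum of $\rho(I-\omega QB)$ over all knot vectors is therefore $\max\{|1-\omega|,|1-\omega\gamma|\}$. It is smallest at $\omega=2/(1+\gamma)$, where it equals $(1-\gamma)/(1+\gamma)=(4\sqrt3-3)/13$. Self-adjointness gives the energy estimate.
\end{proof}

By Lemma \ref{lem:normal}, the Jacobi, Gauss--Seidel and SOR matrices of $QB$ are similar to those of $A$. Write $A=D-L-U$ as in Section \ref{sec2}, so that $L,U\ge0$. For $z>0$ and the vector $x_i=z^i$, formula \eqref{eq:A} gives
\begin{equation}\label{eq:g}
\frac{(Ux)_i}{x_i}=g_z(y_i,y_{i+1}),\qquad \frac{(Lx)_i}{x_i}=g_{1/z}(y_{i-1},y_{i-2}),\qquad
g_z(y,\eta)=zy\Big(1-y^2\,\frac{1-z\eta}{1-\eta^2}\Big).
\end{equation}
In both cases $\eta\le\sqrt{1-y^2}$ by \eqref{eq:chain}. Therefore
\begin{equation}\label{eq:g1}
g_1(y,\eta)=y-\frac{y^3}{1+\eta}\le y-\frac{y^3}{1+\sqrt{1-y^2}}=y\sqrt{1-y^2}.
\end{equation}

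\begin{theorem}\label{thm:jac}
For all knots, the cubic preconditioned Jacobi--PIA has spectral radius at most $\sqrt2/4$.
\end{theorem}
\begin{proof}
We have $1+y^2=(1-y^2)+2y^2\ge2\sqrt2\,y\sqrt{1-y^2}$. Let $\mathbf1$ be the vector of ones. Then \eqref{eq:A}, \eqref{eq:g} and \eqref{eq:g1} give
\begin{equation}\label{eq:dom}
(L+U)\mathbf1\le\tfrac{\sqrt2}4\,D\mathbf1 .
\end{equation}
Now apply Lemma \ref{lem:PF} to $D^{-1}(L+U)$.
\end{proof}

\begin{theorem}\label{thm:gs}
For all knots, the cubic preconditioned GS--PIA has spectral radius at most $0.18$.
\end{theorem}
\begin{proof}
Take $z=1/\sqrt2$ in \eqref{eq:g}. Since $L$ is nonnegative and has only two nonzero diagonals, \eqref{eq:g1} gives
\[
\frac{(Lx)_i}{x_i}\le2(L\mathbf1)_i\le2y_{i-1}\sqrt{1-y_{i-1}^2}\le y_{i-1}^2+0.62 .
\]
The last step holds because $\sin2\phi-\sin^2\phi\le(\sqrt5-1)/2$ for all $\phi$.

Next, $0.85\eta^2-z\eta+0.15$ has negative discriminant, so $1-z\eta\ge0.85(1-\eta^2)$. Also, the maximum of $0.53y-0.6y^3$ over $y\ge0$ is $\frac23\cdot0.53\sqrt{0.53/1.8}<0.2$. Using these facts and $y_i\le y_i^2+\frac14$, we get
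\[
\frac{(Ux)_i}{x_i}\le0.71y_i-0.6y_i^3\le0.18y_i+0.2\le0.18\,(y_i^2+1.38).
\]
Since $D_{ii}=2+y_{i-1}^2+y_i^2$, the two estimates give $Ux\le0.18\,(D-L)x$. As $(D-L)^{-1}\ge0$, we obtain $(D-L)^{-1}Ux\le0.18\,x$, and Lemma \ref{lem:PF} applies.
\end{proof}

\begin{theorem}\label{thm:sor}
Let $0<\omega<8/(4+\sqrt2)\approx1.478$. For all knots, the cubic preconditioned SOR--PIA has spectral radius at most $\theta=|1-\omega|+\omega\sqrt2/4<1$.
\end{theorem}
\begin{proof}
Since $(D-\omega L)^{-1}\ge0$, the SOR matrix of $A$ is bounded entrywise in modulus by
\[
T_\omega=(D-\omega L)^{-1}\big(|1-\omega|D+\omega U\big).
\]
From \eqref{eq:dom} and $\theta<1$ we get $(|1-\omega|D+\omega U)\mathbf1\le\theta D\mathbf1-\omega L\mathbf1\le\theta(D-\omega L)\mathbf1$. Thus $T_\omega\mathbf1\le\theta\mathbf1$, and Lemma \ref{lem:PF} applies.
\end{proof}

We finish by comparing these rates with those of the earlier methods.

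\begin{theorem}\label{thm:cmp}
Consider cubic curves, and let $Q_0$ be the bidiagonal preconditioner of \cite{LQZ}.
\begin{enumerate}
\item[\emph{(i)}] For every knot vector,
\[
\rho(I-QB)<2\sqrt3-3<\tfrac12\le\min\{\rho(I-B),\ \rho(I-Q_0B)\}.
\]
\item[\emph{(ii)}] For every $\theta<1$ there is a knot vector with $n=4$ on which all ten iterations \eqref{eq:iter} with $R\in\{I,Q_0\}$ have spectral radius greater than $\theta$, for every $\omega\in(0,2]$.
\end{enumerate}
\end{theorem}
\begin{proof}
To prove (i), put $V=I-\Sigma K=\Lambda^{-1}(I-B)\Lambda$. Then $V\ge0$, because $B_{ii}\le1$. Let $S$ be the strictly upper triangular part of $V$, so that $S_{i,i+1}=\sigma_iy_i/(1-y_i^2)$. Then
\[
\Lambda^{-1}(I-Q_0B)\Lambda=I-(I+S)\Sigma K=(V-S)+SV\ge0 .
\]
By Theorem \ref{thm:pia} and Lemma \ref{lem:PF}, it suffices to show that the row sums of $\Sigma K$ and of $(I+S)\Sigma K$ are at most $1/2$. Since $\sigma_i\le1/4$, those of $\Sigma K$ are
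\[
r_i=\sigma_i\Big(\frac1{1+y_{i-1}}+\frac1{1+y_i}\Big)\le\frac12-\frac{y_i}{4(1+y_i)} .
\]
The last row of $S$ is zero. For $i\le n-2$, write $y=y_i$. Since $u_i+v_{i+1}\ge2y$, we have $\sigma_i\sigma_{i+1}=y^2(1-u_i)(1-v_{i+1})\le y^2(1-y)^2$. Also $r_{i+1}\le\sigma_{i+1}(2+y)/(1+y)$. Hence
\[
S_{i,i+1}\,r_{i+1}\le\frac y{1+y}\left(y^2(1-y)\,\frac{2+y}{1+y}\right).
\]
The factor in parentheses is at most $\frac18\cdot2=\frac14$ for $y\le\frac12$, and at most $\frac4{27}\cdot\frac53<\frac14$ for $y\ge\frac12$. Thus $r_i+S_{i,i+1}r_{i+1}\le1/2$.

To prove (ii), take $(h_1,h_2,h_3)=(1,\epsilon,1)$ and let $\epsilon\to0$. Then
\[
B\to\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix},\qquad Q_0B\to\begin{pmatrix}1/4&1/4\\1/2&1/2\end{pmatrix}.
\]
Both limits have positive diagonals. So each iteration matrix extends continuously to the compact set $(\epsilon,\omega)\in[0,1]\times[0,2]$. At $\epsilon=0$ it fixes the vector $(1,-1)^\top$, and its spectral radius is at least $1$. The claim follows from uniform continuity of the spectral radius on this set.
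\end{proof}

\begin{remark}
Theorems \ref{thm:odd}--\ref{thm:wpia} bound the error reduction in every step, whereas Theorems \ref{thm:jac}--\ref{thm:sor} bound asymptotic rates. For the cubic preconditioned PIA, the interpolation error satisfies
\[
\max_i|s_k(t_i)|\le\tfrac18(b-a)^2\,\|s_k''\|_\infty\le\tfrac18(b-a)^2\,(2/3)^k\,\|s_0''\|_\infty .
\]
The size of the initial error may depend on the knots. Also, the entries of $Q$ are large when neighbouring knot intervals differ greatly in length, and all our estimates are for exact arithmetic.
\end{remark}

\section{Numerical results}\label{sec4}
The numbers in this section are evaluations of closed formulas or are quoted from \cite{LQZ}. We report no timings.

\begin{example}[Two close parameters]\label{ex1}
Let $n=4$, $(h_1,h_2,h_3)=(1,\epsilon,1)$ and $y=y_2=1/(1+\epsilon)$. Then $B$ has diagonal entries $d=y(2-y^2)/(1+y)$ and off-diagonal entries $c=y^2/(1+y)$, and
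\[
\rho(I-B)=1-d+c,\qquad \rho(I-Q_0B)=1-d+\frac{c^2}2+c\sqrt{1-d+\frac{c^2}4},\qquad \rho(I-QB)=\frac{(1+y)(1-y^2)}3 .
\]
\end{example}

Table \ref{tab1} lists some values. As the two parameters approach each other, the earlier iterations stall, while the spectral radius of the new one tends to $0$.

\begin{table}[ht]
\centering
\caption{Spectral radii of the PIA in Example \ref{ex1}.}\label{tab1}
\begin{tabular}{lcccc}
\toprule
Preconditioner & $\epsilon=1$ & $\epsilon=0.1$ & $\epsilon=0.01$ & $\epsilon=0.001$\\
\midrule
None & 0.5833 & 0.8741 & 0.9853 & 0.9985\\
$Q_0$ & 0.5390 & 0.8373 & 0.9804 & 0.9980\\
$Q$ & 0.3750 & 0.1104 & 0.0131 & 0.0013\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab2} sets our bounds beside the radii reported for the six examples of \cite[Table 1]{LQZ}. For the PIA, the WPIA and the Jacobi--PIA, the worst case with $Q$ is better than the best reported case with $Q_0$. For the GS--PIA, our bound improves only on the hardest of those examples.

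\begin{table}[ht]
\centering
\caption{Reported spectral radii with $Q_0$, and proved bounds with $Q$ (rounded up).}\label{tab2}
\begin{tabular}{lcc}
\toprule
Method & With $Q_0$, examples of \cite{LQZ} & With $Q$, all knots\\
\midrule
PIA & 0.6070--0.9541 & 0.4642\\
WPIA & 0.4357--0.9122 & 0.3022\\
Jacobi--PIA & 0.3844--0.8762 & 0.3536\\
GS--PIA & 0.1204--0.7676 & 0.1800\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}
For cubic interpolation at the knots with fixed end control points, an explicit tridiagonal preconditioner gives all five geometric iterations convergence rates that do not depend on the knots, with relaxation factors that can be fixed in advance. The worst-case rates of the preconditioned PIA and WPIA are exactly $2\sqrt3-3$ and $(4\sqrt3-3)/13$. For these two methods, knot-independent contraction holds in every odd degree. We do not claim that $\gamma_m$, or the constants for the Jacobi, Gauss--Seidel and SOR variants, are sharp. Even degrees and least-squares fitting are not covered by our analysis.

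\end{document}
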